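# SGD Can Need Ω(d) Latent Variables to Learn One-Layer Networks in WGANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Lee, Dimakis and Daskalakis showed that stochastic gradient descent-ascent with a quadratic discriminator learns a one-layer generator with $d$ outputs, provided the trained generator has $k=d$ latent variables. We show that, under their assumptions, this much overparameterization is essentially necessary. Their landscape theorem fails for every $2\le k<d$, even for a target with one latent variable. Our main result is that the algorithm itself fails from random initialization. We construct a target with $O(\log d)$ latent variables and polynomially bounded parameters that, with high probability, is not learned for any $k$ between $C\log d$ and $d/4$.

## 1 Introduction

A generative adversarial network usually maps a short latent vector to a much longer output. Global convergence results for its training are rare. One of the first for a nonlinear generator is due to Lei et al. (2019). They study the generator $z\mapsto\phi(Az)$, with $A\in\mathbb R^{d\times k}$, in a Wasserstein GAN (WGAN) with a quadratic discriminator. If the data come from such a generator with weights $A^*\in\mathbb R^{d\times k_0}$, stochastic gradient descent-ascent (SGDA) recovers $A^*A^{*\top}$, and hence the distribution.

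Their theorems take $k=d$. They present this as a convenience for the case where $k_0$ is unknown, and their experiments succeed with $k\le2$. Any $k\ge k_0$ can represent the target exactly. This leaves the following question.

> *If the target has few latent variables, can SGDA learn it with a generator that also has few?*

**Our contributions.** For the class of activations in their theorems, the answer is no.

1. *The landscape theorem is exactly tight.* For a sine activation, unit rows and $k_0=1$, there is a spurious local minimum for every $2\le k\le d-1$. Its error has the largest possible order (Theorem 1).
2. *The algorithmic theorem is tight up to a factor of four.* For the activation $\frac12(\sin x+\alpha x)$, one target with $k_0=O(\log d)$ defeats randomly initialized SGDA for every $k$ between $C\log d$ and $d/4$. With probability $1-e^{-\Omega(k)}$, a constant fraction of the pairwise correlations stay wrong by a constant for superpolynomially many steps. More samples, larger batches and smaller steps do not help (Theorem 3).

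Thus the latent dimension needed to train a generator can be exponential in the latent dimension needed to represent it.

## 2 Related Work

### 2.1 Optimization viewpoint

Once the discriminator is maximized out, the problem is a Burer–Monteiro factorization with a fixed diagonal. For unconstrained strongly convex objectives with condition number $\kappa$, Zhang (2022) shows that $k>\frac14(\kappa-1)^2k_0$ excludes spurious second-order points. He also designs quadratic objectives that have such points at every $k<d$. O'Carroll, Srinivas and Vijayaraghavan (2022) construct spurious local minima of Max-Cut relaxations up to rank $d/2$. We borrow from their example the idea that a displacement forced to be orthogonal to a spanning family must vanish.

Both works choose the objective freely, and both establish only that bad points exist. Yalcin et al. (2021) prove failure from random initialization in matrix completion, but without overparameterization. We know of no earlier proof that random initialization fails at a rank far above that of a realizable target. For the related squared-stress objective the opposite holds: a little extra dimension makes the landscape benign (Criscitiello, 2026; Yan and Zhao, 2026).

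Our warm-up is a high-dimensional relative of the polygonal local optima of Criscitiello et al. (2024). The main proof uses the frame potential of Benedetto and Fickus (2003). It also uses two standard approximations: stiff penalties act as constraints (Katzenberger, 1991), and small stochastic steps follow a perturbed flow (Benaïm, 1999). We prove the quantitative forms that we need.

### 2.2 Statistical viewpoint

Kontonis, Liu and Tzamos (2020) learn one-layer generators from $\tilde O(d^2/\epsilon^2)$ samples with a different discriminator, again using square weight matrices. Chen et al. (2022) give cryptographic obstructions to distribution learning with GANs. Our lower bound is unconditional, and its target is statistically and computationally easy: inverting the empirical second moments entry by entry recovers it. The obstruction lies in the training dynamics.

## 3 Preliminaries

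**Notation.** The rows of $A$ are $a_i$, and $R_i=|a_i^*|$. We write $Z=AA^\top$ and $Z^*=A^*A^{*\top}$, with entries $z_{ij}$ and $z^*_{ij}$. The projection onto $u^\perp$ is $P_u$. The letter $C$ denotes absolute constants. A positive quantity is *polynomial* if it lies between $d^{-C}$ and $d^C$.

We call $\phi$ *admissible* if it is odd, 1-Lipschitz and 1-smooth, and its first Hermite coefficient is nonzero. Such activations satisfy all hypotheses of Theorems 3 and 4 of Lei et al. Maximizing over the regularized quadratic discriminator gives the population risk

$$g(A)=\tfrac12\big\|\mathbb E\,\phi(Az)\phi(Az)^\top-\mathbb E\,\phi(A^*z)\phi(A^*z)^\top\big\|_F^2,\qquad |a_i|=R_i,$$

where $z$ is a standard Gaussian vector of the appropriate dimension.

By SGDA we mean their Algorithm 1. Its ascent step maximizes exactly, so it reads

$$A^{(t+1)}=\operatorname{Proj}\big(A^{(t)}-\eta(\nabla\tilde g_t(A^{(t)})+\mathbf e_t)\big),\qquad \tilde g_t(A)=\tfrac12\Big\|\frac1m\sum_{l=1}^m\phi(Az_l)\phi(Az_l)^\top-X_n\Big\|_F^2 .$$

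Here $X_n$ is the second moment of $n$ samples, the $z_l$ are fresh Gaussians, and $\mathbf e_t$ is uniform on the unit sphere. The map $\operatorname{Proj}$ rescales row $i$ to norm $R_i$. *Random initialization* means independent Gaussian rows, rescaled in the same way.

**Definition 1.** A *$\zeta$-flow* of a differential equation on a product of spheres is a Lipschitz curve on that product along which, almost everywhere, each row's velocity is within $\zeta$ of the prescribed one. A $\zeta$-flow of $g$ refers to the Riemannian gradient flow of $g$.

### 3.1 Motivation and Discussion

Let $\phi_\alpha(x)=\frac12(\sin x+\alpha x)$ with $0<\alpha\le1$. This activation is admissible. The Gaussian characteristic function gives $4\,\mathbb E\,\phi_\alpha(a_i^\top z)\phi_\alpha(a_j^\top z)=\kappa_{ij}(z_{ij})$, where

$$\kappa_{ij}(z)=\alpha\big(\alpha+e^{-R_i^2/2}+e^{-R_j^2/2}\big)z+e^{-(R_i^2+R_j^2)/2}\sinh z.\tag{1}$$

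Up to a constant change of time, the gradient flow is

$$\dot a_i=-P_{a_i}\sum_{j\ne i}G_{ij}a_j,\qquad G_{ij}=\big(\kappa_{ij}(z_{ij})-\kappa_{ij}(z_{ij}^*)\big)\kappa_{ij}'(z_{ij}).\tag{2}$$

The landscape argument of Lei et al. applies to $\phi_\alpha$ with any row norms. When $k=d$, a second-order stationary point has a matrix $S=G-\operatorname{diag}(\lambda)\succeq0$ with $SZ=0$. Therefore

$$0\le\langle S,Z^*-Z\rangle\le-\alpha^4\|Z-Z^*\|_F^2 .$$

So our instance has no spurious second-order points at $k=d$. Since our $\alpha$ is polynomial, its kernels are also nowhere exponentially flat.

Our results concern the worst case over admissible activations, and the frequency in Theorem 1 and the slope $\alpha$ in Theorem 3 depend on $d$. Theorem 3 also uses unequal row norms, which Algorithm 1 allows. We make no claim about a fixed activation, such as tanh, with unit rows.

## 4 Warm-up: One Latent Variable Short

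**Theorem 1.** *Let $d\ge3$, let $\phi(x)=R^{-2}\sin(Rx)$, and let $A^*\in\mathbb R^{d\times1}$ be the all-ones column. If $R\ge4d^2$, then for every $2\le k\le d-1$ the risk $g$ has a local minimum with*

$$\|Z-Z^*\|_F\ge d/\sqrt2 .$$

*For $k=d-1$ it suffices that $R\ge\sqrt{2d}$.*

This activation is admissible. At the bad point the rows sit near the vertices of a regular simplex. All rows attract each other, but the simplex fills $\mathbb R^k$ and has no spare direction in which to contract. All proofs are in the appendix.

Theorem 1 does not show that training ever reaches such a point. For that we need a trap that attracts nearly every initialization.

## 5 Failure from Random Initialization

### 5.1 A Weighted System That Jams

We first study unit vectors $u_i\in\mathbb R^\ell$, where $\ell\le d$. They have masses $M_i$, unit targets $u_i^*\in\mathbb R^3$ and symmetric weights $w_{ij}$, and they evolve by

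$$\dot u_i=P_{u_i}\sum_{j\ne i}w_{ij}M_j\big(\langle u_i^*,u_j^*\rangle-\langle u_i,u_j\rangle\big)u_j.\tag{3}$$

Let $M$ be a large parameter, and set

$$N=\lceil0.3d\rceil,\quad c=\tfrac{\sqrt3}2,\quad \mu=20\log M,\quad \nu=\tfrac1d,\quad \psi=\arctan\tfrac{2\nu}{1+2\nu},\quad \rho=\sin\psi .$$

The system consists of a *core* $(x,y_+,y_-)$, of $N$ *triples* $(o_j,v_{j+},v_{j-})$, and of *probes*, half of each sign.

| Vector | Mass | Target |
|---|---|---|
| $x$ | $M$ | $e_1$ |
| $y_\pm$ | $\mu M$ | $y^*=ce_1+\frac12e_2$ |
| $o_j$ | $1$ | $e_3$ |
| $v_{j\pm}$ | $\nu/\rho^2$ | $\pm\cos\psi\,e_2+\rho e_3$ |
| probes | $0$ | $0.9\,y^*\pm\sqrt{0.19}\,e_3$ |

There are five kinds of pairs.

| Kind | Pairs | Weight |
|---|---|---|
| bars | $xy_\pm$ | $K'$ |
| pins | $o_jx,\ o_jy_\pm,\ v_{j\pm}x,\ v_{j+}y_+,\ v_{j-}y_-$ | $K$ |
| links | $o_jv_{j\pm}$ | $1$ |
| probe pairs | any pair containing a probe | $K''$ |
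| background | all others | $\omega$ |

**Definition 2.** A configuration is *spread* if $|\langle u_i,u_j\rangle|\le\delta_0$ for all $i\ne j$, and $\sum_jo_jo_j^\top\succeq c_0I$. Here $c_0=10^{-4}$ and $\delta_0$ is a small absolute constant.

**Lemma 1.** *For large $d$ there are polynomial parameters $\omega<\frac12$, $M$, $K>1$, $\zeta$ and $K_0$ with the following property. Whenever $K''\ge K'\ge K_0$, every $\zeta$-flow of (3) from a spread configuration satisfies $\langle u_i,u_j\rangle\ge0.99$ for all probes $i,j$ and all $t\ge1$.*

Probes of opposite sign have target inner product $0.62$, so the system stays far from its target. The proof has five steps.

1. The bars pull the path $y_+,x,y_-$ straight, although the target has it folded.
2. The pins attach the triples to the straight core. The system is then close to the manifold $\mathcal M$ of configurations
$$x=f_1,\quad y_\pm=cf_1\pm\tfrac12f_2,\quad o_j=\hat o_j,\quad v_{j\pm}=\cos\psi\,f_2+\rho\,\hat v_{j\pm}.\tag{4}$$
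Here $f_1,f_2$ are orthonormal, and the hatted vectors are unit vectors orthogonal to both.
3. To fold, the core must bend in a direction orthogonal to its plane and to every $o_j$. It cannot do so while the $o_j$ span the complement of that plane.
4. While the core is straight, the attractions between different triples cancel exactly. The remaining force is a repulsion, which keeps the $o_j$ spanning.
5. The straight core drives every probe to $f_1$.

Steps 3 and 4 sustain each other. Any extra latent dimensions are filled by the $o_j$, so they offer no escape.

### 5.2 Realizing the System with a Generator

A WGAN does not let us choose the weights $w_{ij}$. We obtain them from (1), whose last term is a difference of Gaussian kernels. Each target row receives a *location* $p_i$ and a very small component along $u_i^*$. A few long rows, the *anchors*, quickly force the trained rows to their locations without disturbing the random directions of the remaining components. Those components then follow (3), with weights set by the distances between locations.

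**Lemma 2.** *For large $d$ there are polynomial $\alpha\le 1$ and $\zeta_1$, and a matrix $A^*\in\mathbb R^{d\times k_0}$ with $k_0=O(\log d)$ and polynomial row norms, such that the following holds. At least $0.095d$ rows are probes, and for them $z_{ij}^*=R_iR_j\langle u_i^*,u_j^*\rangle$.*

*Let $C\log d\le k\le d/4$. With probability at least $1-e^{-k/C}$ over the initialization, every $\zeta_1$-flow of $g$ determines a $\zeta$-flow $(u_i(s))$ of (3) that meets the hypotheses of Lemma 1. Moreover, for some $t_0,t_1\le d^C$, all $s\ge0$ and all probes $i,j$,*

$$\left|\frac{z_{ij}(t_0+t_1s)}{R_iR_j}-\langle u_i(s),u_j(s)\rangle\right|\le0.01 .$$

Applying the two lemmas to probes of opposite sign gives the population result.

**Theorem 2.** *In the setting of Lemma 2, with probability at least $1-e^{-k/C}$, every $\zeta_1$-flow of $g$ satisfies $z_{ij}(t)-z_{ij}^*\ge0.36\,R_iR_j$ for all $t\ge d^C$, on a fixed set of at least $d^2/500$ pairs.*

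## 6 Finite Sample Analysis

Theorem 2 tolerates arbitrary perturbations of inverse polynomial size. It remains to show that sampling, injected noise and discretization amount to such a perturbation.

**Lemma 3.** *Let $\phi$ be admissible, and let $\zeta_2$ and the row norms be polynomial. There is a constant $C$ such that the following holds for $k\le d$, $n,m\ge d^C$ and $\eta\le d^{-C}$. With probability at least $1-2e^{-d}$, some $\zeta_2$-flow $A(\cdot)$ of $g$ starts at $A^{(0)}$ and satisfies*

$$\|A(\eta t)-A^{(t)}\|_F\le\zeta_2\qquad\text{for all } t\le\exp(\eta^{-1/25}).$$

**Theorem 3 (Main).** *There is an absolute constant $C$ with the following property. For every large $d$ there are $\alpha\in[d^{-C},1]$, $k_0\le C\log d$, and $A^*\in\mathbb R^{d\times k_0}$ with row norms in $[d^{-C},d^C]$, such that the statement below holds for the activation $\frac12(\sin x+\alpha x)$.*

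*Run SGDA from random initialization with any*

$$C\log d\le k\le d/4,\qquad n,m\ge d^C,\qquad \eta\le d^{-C}.$$

*With probability at least $1-e^{-k/C}$, every iterate with $d^C/\eta\le t\le\exp(\eta^{-1/25})$ satisfies*

$$\left|\frac{\langle a_i^{(t)},a_j^{(t)}\rangle}{|a_i^{(t)}||a_j^{(t)}|}-\frac{\langle a_i^*,a_j^*\rangle}{|a_i^*||a_j^*|}\right|\ge\frac13$$

*for at least $d^2/500$ pairs $\{i,j\}$. In particular, $\|A^{(t)}A^{(t)\top}-Z^*\|_F\ge d^{-2C}$.*

The Frobenius bound is only inverse polynomial because the probe rows are short. This suffices for our purpose. Theorem 4 of Lei et al. promises every accuracy $\epsilon$ after polynomially many steps, for all small enough $\eta$ and large enough $n$ and $m$. Theorem 3 rules out that guarantee throughout the stated range of $k$.

## 7 Conclusion

Over the activations considered by Lei et al., a benign landscape requires $k=d$, and success from random initialization requires $k=\Omega(d)$. Both statements hold for targets with very few latent variables. We leave open the range $d/4<k<d$ for random initialization, and whether Theorem 3 holds with equal row norms.

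## Appendix A: Omitted Proof for the Warm-up

**Proof of Theorem 1.** Put $\beta=R^2$. Up to a positive factor, $g=\sum_{i\ne j}f(z_{ij})$ with $f(z)=(\sinh\beta-\sinh\beta z)^2$.

Let $Z_0$ be the Gram matrix of the regular simplex of $k+1$ unit vectors in $\mathbb R^k$. Its off-diagonal entries are $-1/k$. It annihilates $\bar 1=\mathbf 1/\sqrt{k+1}$, and its other eigenvalues equal $1+1/k$.

Let $Z_0+E$ be the Gram matrix of any $k+1$ unit vectors in $\mathbb R^k$, with $\|E\|_F\le\frac12$. It is singular, and its block on $\bar1^\perp$ is at least $1+1/k-\|E\|_F$. Hence the Schur complement of that block vanishes. Since $|P_{\bar1}E\bar1|^2\le\frac12\|E\|_F^2$, we obtain

$$\sum_{a,b}E_{ab}=(k+1)\,\bar1^\top E\bar1\le\frac{(k+1)\|E\|_F^2}{2(1+1/k-\|E\|_F)}.\tag{5}$$

*The case $k=d-1$ and $\beta\ge2d$.* At $z=-1/k$ we have $f'<0$ and $f''/|f'|\ge\beta\tanh(\beta/k)>k$. By (5), as $E\to0$ the objective increases by at least $\frac12(f''-k|f'|-o(1))\|E\|_F^2$. So the simplex is a local minimum.

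*General $k$ and $\beta\ge16d^4$.* Split the rows into $k+1$ groups whose sizes $n_a$ differ by at most one. For $k+1$ unit vectors, define

$$W=\sum_{a\ne b}n_an_bF(z_{ab}),\qquad F=f-\sinh^2\beta .$$

For $z<0$ and $s\ge0$ we have $F(z)>0$ and $F(z-s)\ge e^{\beta s}F(z)$.

Let $\delta=1/(2k+2)$. If $\|E\|_F\le\delta$, all off-diagonal $z_{ab}$ are negative. If $\|E\|_F=\delta$, then $\sum E_{ab}\le\delta/2$ by (5), while $\sum|E_{ab}|\ge\delta$. Some entry of $E$ is then at most $-1/(8d^3)$, so

$$W\ge e^{2d}F(-1/k)>d^2F(-1/k).$$

This exceeds the value of $W$ at the simplex. Hence $W$ has a local minimum with $\|E\|_F<\delta$.

Give every row of group $a$ the $a$-th vector of this minimum. For nearby matrices, the terms within groups are nonnegative, and they vanish at our point. The terms between groups equal, up to a constant, the average of $W$ over all choices of one row per group. So our point is a local minimum of $g$.

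In both cases each row has negative inner product with at least $d/2$ others. Every entry of $Z^*$ equals one, which gives the error bound. ∎

## Appendix B: Omitted Proof for the Weighted System

We prove Lemma 1. We choose $1/\omega,\ M,\ K,\ 1/\zeta,\ K_0$ in this order, each a sufficiently large power of $d$. In particular $\mu\le d$ for large $d$.

The letter $B$ denotes a power of $d$ whose exponent is independent of these choices, and $B_M$ denotes a fixed power of $dM$. Both may change from line to line. Neither depends on $K'$ or $K''$. Probes have no mass, so we ignore them until Step 5.

### B.1 Step 1: The Core Straightens

Let $F$ bound the speed that a core vector receives from everything except the bars. We may always take $F=BK$. Use the time $\tau=K'Mt$, and put $\xi=F/(K'M)$. Write $z_\pm=\cos\theta_\pm=\langle x,y_\pm\rangle$ and $\epsilon_\pm=c-z_\pm$. Then

$$y_\pm'=\epsilon_\pm(x-z_\pm y_\pm)+O(\xi),\qquad x'=\mu\sum_\pm\epsilon_\pm(y_\pm-z_\pm x)+O(\xi).\tag{6}$$

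Let $f(\theta)=(c-\cos\theta)\sin\theta$. Its derivative $1+c\cos\theta-2\cos^2\theta$ is at least $\frac14$ on $[\pi/6,\pi/2]$. It is therefore at least $\frac15$ on a slightly larger interval $\mathcal J$.

Let $\chi$ be the cosine of the angle at $x$ between the two bars. For $\Delta=\theta_+-\theta_-$ and $\Theta=\theta_++\theta_--\pi/3$, equation (6) gives

$$\begin{aligned}\Delta'&=-(1+\mu-\mu\chi)\big(f(\theta_+)-f(\theta_-)\big)+O(\xi),\\ \Theta'&=-(1+\mu+\mu\chi)\big(f(\theta_+)+f(\theta_-)\big)+O(\xi).\end{aligned}$$

Both prefactors are at least one. While $\theta_\pm\in\mathcal J$, it follows that $|\Delta|\le C(\delta_0e^{-\tau/5}+\xi)$. When $|\Theta|\ge|\Delta|$, the sum $f(\theta_+)+f(\theta_-)$ has the sign of $\Theta$ and modulus at least $|\Theta|/5$. By comparison,

$$-C(\delta_0e^{-\tau/5}+\xi)\le\Theta\le\Theta(0)e^{-\tau/5}+C\xi .$$

So the angles never leave $\mathcal J$, and for all $\tau\geq 0$,

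$$|\epsilon_\pm|\le C(e^{-\tau/5}+\xi).\tag{7}$$

The same argument gives (7) from any later starting time, with any bound $F$ that is valid from that time on.

Put $h=\sum_\pm\epsilon_\pm z_\pm$ and $I(\tau)=\int_0^\tau h$. On $[0,\mu]$ the bounds above give $\int(|\epsilon_+|+|\epsilon_-|)\le C$ and $h\ge-C(\delta_0e^{-\tau/5}+\xi)$. Hence $-C\delta_0\le I\le C$ there.

Let $z_0=\langle y_+,y_-\rangle$, and let $D$ be the Gram determinant of the core. From (6),

$$z_0'=(1-z_0)h+(z_+-z_-)^2+O(\xi),\qquad D'=-2(1+\mu)hD+O(\xi).$$

The first equation yields $(1-z_0)e^{I}=1+O(\delta_0)$. Therefore

$$-C\delta_0\le z_0\le1-1/C\qquad\text{on }[0,\mu].\tag{8}$$

At $\tau=\mu$ both angles are $\pi/6+O(M^{-4})$, so $z_0\ge\frac12-o(1)$. This forces $I(\mu)\ge\frac12$. The second equation now gives

$$D(\mu)\le e^{-\mu}+\xi e^{C\mu}\le2M^{-20},$$

by the choice of $K_0$.

Thus $x$ is almost in the plane of $y_\pm$, and by (8) the vectors $y_\pm$ lie on opposite sides of it. The core is therefore within $1/M$ of the form (4), for some fixed $f_1,f_2$.

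By (6) and Grönwall's inequality, the core has left its initial span by at most $\xi e^{C\mu}$. The triples have moved by at most $BK/K'$. So their components in $V=\operatorname{span}(f_1,f_2)$ are still $O(\delta_0)$.

### B.2 Step 2: The Triples Attach

We continue for a $t$-time $B_1/(KM)$, where $B_1$ is a power of $d$ fixed below. By (7), the core moves by at most $B/M$ during this period. In the time $KMt$, each vector $u$ of a triple obeys

$$u'=P_uQ(p-u)+O(B/M).$$

For $u=o_j$ we have $p=0$ and $Q=xx^\top+\mu\sum_\pm y_\pm y_\pm^\top$. For $u=v_{j\pm}$ we have $p=\cos\psi\,f_2$ and $Q=xx^\top+\mu y_\pm y_\pm^\top$. In both formulas the core is frozen at (4). Thus $Q$ has range $V$, its nonzero eigenvalues lie in $[1/C,Cd]$, and $1-|p|\ge d^{-2}$.

Let $u^\perp$ be the component of $u$ orthogonal to $V$, and define

$$E=\langle Q(u-p),u-p\rangle,\qquad J=\frac{1-\langle u,p\rangle}{|u^\perp|}.$$

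Ignore the error term for a moment, and put $\lambda=\langle Q(u-p),u\rangle$. Then

$$(u^\perp)'=\lambda u^\perp,\qquad (1-\langle u,p\rangle)'=\lambda(1-\langle u,p\rangle)-E,$$

so $J'\le0$. With the error term, $J'\le B/M$ as long as $J\le5$. Initially $J\le4$. Hence $J\le5$ throughout, and $|u^\perp|\ge1/(5d^2)$. It follows that the direction of $u^\perp$ changes by at most $B/M$.

For $q\in V$ we have $|P_uq|\ge|u^\perp||q|$. Consequently

$$E'\le-E/(Cd^4)+(B/M)\sqrt E .$$

Taking $B_1=d^5$ gives $\sqrt E\le B/M$ at the end of the step.

The system is now within $B/M$ of $\mathcal M$. Up to the same error, each hatted vector is the normalized projection onto $V^\perp$ of the corresponding initial vector.

### B.3 Step 3: The Core Is Locked

Equation (3) is the gradient flow of

$$\tfrac12\sum_{i<j}w_{ij}M_iM_jc_{ij}^2,\qquad c_{ij}=\langle u_i,u_j\rangle-\langle u_i^*,u_j^*\rangle,$$

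in the *mass metric* $\|\dot U\|^2=\sum_iM_i|\dot u_i|^2$. All masses lie in $[1,\mu M]$. Split this loss as $H+L$, where $H$ collects the bars and pins. For a bar or pin $e=ij$, call $S_e=w_{ij}M_iM_jc_{ij}$ its *stress*.

Let $\delta$ be the Euclidean distance from $U$ to $\mathcal M$. Let $\mathcal R$ be the region where $\delta\le1/B_2$ and the quadratic form $\sum_jo_jo_j^\top$ is at least $c_0/8$ on $\{y_+,y_-\}^\perp$. Here $B_2$ is a large fixed power of $d$.

**Claim 1.** *In $\mathcal R$ we have $H\ge KM\delta^2/B$ and $\|\operatorname{grad}H\|^2\ge KH/B$.*

*Proof.* Let $\varepsilon$ be the largest $|c_e|$ over bars and pins. The pins $o_jy_\pm$ show that each $o_j$ has component $O(\varepsilon)$ in the plane of $y_\pm$. If $x^\perp$ is the component of $x$ off that plane, the pins $o_jx$ then give $|\langle o_j,x^\perp\rangle|\le C\varepsilon$ for all $j$. The spanning condition yields $|x^\perp|\le B\varepsilon$.

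The bars now determine the core up to $B\varepsilon$, and the remaining pins determine the in-plane parts of the $v_{j\pm}$. So $\delta\le B\varepsilon$. Since $H\ge\frac12KM\varepsilon^2$, the first inequality follows.

Let $\gamma$ be the norm of the gradient $\nabla H$ on the product of unit spheres, without masses. Pin stresses are at most $BKM\delta$. The gradient at $y_\pm$ contains one bar, and $|P_{y_\pm}x|\ge\frac13$. So bar stresses are at most $3\gamma+BKM\delta$.

Let $\bar U\in\mathcal M$ be nearest to $U$. Each $c_e$ is quadratic and vanishes at $\bar U$, so

$$\gamma\delta\ge\langle\nabla H,U-\bar U\rangle=\sum_eS_e\big(c_e+O(\delta^2)\big)\ge2H-B\gamma\delta^2-BKM\delta^3 .$$

For $B_2$ large, the first inequality absorbs the last term, and we get $H\le2\gamma\delta$. Hence $\gamma^2\ge KMH/B$. Finally, $\|\operatorname{grad}H\|^2\ge\gamma^2/(\mu M)$. ∎

From now on we argue up to the first exit from $\mathcal R$. Step 4 will show that there is none.

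*Settling onto $\mathcal M$.* At the end of Step 2 the pins contribute at most $BK/M$ to $H$. By (7), the bars contribute at most $K/M$ when $K_0$ is large.

Write $\dot U=-\operatorname{grad}H+Y$, where $\|Y\|\le Y_0$ for a fixed bound $Y_0\le B_M$. Put $H_0=4BY_0^2/K$, with $B$ from Claim 1. While $H\ge H_0$ we have $\|\operatorname{grad}H\|\ge2Y_0$, and so

$$\dot H\le-\tfrac12\|\operatorname{grad}H\|^2,\qquad \frac{d}{dt}\sqrt H\le-\sqrt{K/B}\,\|\dot U\| .$$

Thus $H$ falls to $H_0$ within time $B\log K/K$, along a path of length at most $B/\sqrt M$. It then stays at most $H_0$.

From then on $\delta\le B_M/K$, and all pin stresses are at most $B_M$. Restart (7) with $F=B_M$. After a further time $K^{-2}$, during which $U$ moves by at most $B_M/K$, the bar stresses are at most $B_M$ as well. Hence $\|\dot U\|\le B_M$ afterwards. The total time elapsed so far is $o(1)$.

*Motion along $\mathcal M$.* The orthogonality and norm conditions on $f_1,f_2$ and the hatted vectors are quadratic equations with uniformly independent gradients. The manifold $\mathcal M$ is the image of their solution set under the linear map (4), whose singular values in the mass metric lie in $[1/B_M,B_M]$. So the nearest-point projection onto $\mathcal M$ in that metric is defined within distance $1/B_M$, and its first two derivatives are bounded by $B_M$.

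Let $\bar U$ now denote this projection of $U$. Because the stresses are at most $B_M$, the vector $\operatorname{grad}H(U)$ is within $B_M/K$ of $\sum_eS_e\operatorname{grad}c_e(\bar U)$. The latter is normal to $\mathcal M$. Therefore

$$\dot{\bar U}=-\operatorname{grad}_{\mathcal M}L+O\big(B_M(K^{-1}+\zeta)\big).\tag{9}$$

On $\mathcal M$, every term of $L$ that involves the core is constant. Let $a,b$ range over the vectors of the triples. Put $\nu_a=1$ if $a$ is some $o_j$, and $\nu_a=\nu$ otherwise. Substituting (4) gives

$$L|_{\mathcal M}=\text{const}+\tfrac12\sum_{a<b}w_{ab}\nu_a\nu_b\big(\langle\hat u_a,\hat u_b\rangle-\hat z_{ab}\big)^2 .$$

Here $\hat z_{ab}=1-2\cot^2\psi$ if $a$ and $b$ are $v$-vectors of opposite sign, and $\hat z_{ab}=1$ otherwise.

This expression does not involve $M$, so $\|\dot{\bar U}\|\le B$. Since the core is heavy, $|\dot f_1|+|\dot f_2|\le B/\sqrt M$. Pair (9) with tangent vectors that move a single $\hat u_a$, and identify the spaces $\{f_1,f_2\}^\perp$ by parallel transport. We obtain

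$$\dot{\hat u}_a=P_{\hat u_a}\sum_{b\ne a}w_{ab}\nu_b\big(\hat z_{ab}-\langle\hat u_a,\hat u_b\rangle\big)\hat u_b+O(\omega^2).\tag{10}$$

The error is at most $B/\sqrt M+B_M(K^{-1}+\zeta)$, which is at most $\omega^2$ by our order of choices.

### B.4 Step 4: The Triples Keep Spanning

Restart the clock where (10) begins. By spreadness and Steps 1–3, at that moment $\sum_j\hat o_j\hat o_j^\top\succeq(c_0-o(1))I$ and $|\langle\hat o_j,\hat v_{j\pm}\rangle|\le C\delta_0$.

*Each triple contracts to one direction.* Let $z_{j\pm}=\langle\hat o_j,\hat v_{j\pm}\rangle$ and $h_j=\frac12\sum_\pm(1-z_{j\pm})^2$. Initially $h_j<9/8$. While this holds, $z_{j\pm}\ge-\frac12$, so

$$|\nabla_{\hat v_{j\pm}}h_j|^2=(1-z_{j\pm})^3(1+z_{j\pm})\ge\tfrac12(1-z_{j\pm})^3 .$$

The link terms in (10) are $-\nabla h_j$ for $\hat v_{j\pm}$ and $-\nu\nabla h_j$ for $\hat o_j$. All other terms are $O(B\omega)$. Hence $\dot h_j\le-h_j^{3/2}/C+B\omega^2$, which gives

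$$h_j(t)\le C(1+t)^{-2}+B\omega^{4/3}.\tag{11}$$

Let $s_j$ be the unit vector along $\hat o_j+\nu\hat v_{j+}+\nu\hat v_{j-}$. Then $|s_j-\hat o_j|\le C\nu$, and all three hatted vectors are within $Ch_j^{1/4}$ of $s_j$. The links contribute

$$\nu\sum_\pm(1-z_{j\pm})^2(\hat o_j+\hat v_{j\pm})=O(\nu h_j)$$

to the derivative of this sum.

By (11), up to time $\omega^{-2/3}$ each $s_j$ moves by at most $C\nu+B\omega^{1/3}\le C/d$. The matrix with rows $s_j$ therefore moves by $O(d^{-1/2})$ in operator norm. So $\Sigma=\sum_js_js_j^\top$ stays above $(c_0-o(1))I$ during this period.

*The attractions cancel.* For two different triples $j$ and $l$, the choice of $\psi$ gives

$$\sum_{a\in j,\ b\in l}\nu_a\nu_b\hat z_{ab}=(1+2\nu)^2-4\nu^2\cot^2\psi=0 .$$

For $t\ge\omega^{-2/3}$ we have $h_j\le B\omega^{4/3}$. Replace each hatted vector by its $s_j$ in the background terms of (10). Terms within a triple vanish, and we are left with

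$$\dot s_j=-\omega(1+2\nu)P_{s_j}\Sigma s_j+O(B\omega^{4/3}).$$

This is a perturbed gradient flow of the frame potential. Since $s_j^\top\Sigma s_j\ge1$,

$$\begin{aligned}\dot\Sigma&=2\omega(1+2\nu)\Big(\sum_j(s_j^\top\Sigma s_j)s_js_j^\top-\Sigma^2\Big)+O(B\omega^{4/3})\\ &\succeq2\omega(1+2\nu)(\Sigma-\Sigma^2)-B\omega^{4/3}I .\end{aligned}$$

For $\omega$ small, the least eigenvalue of $\Sigma$ is strictly increasing whenever it is near $c_0/2$. So it never falls below $c_0/2$.

It follows that $\sum_j\hat o_j\hat o_j^\top\succeq(c_0/4)I$ at all times. Together with $\delta\le B_M/K$, this keeps $U$ away from the boundary of $\mathcal R$. The flow therefore stays in $\mathcal R$ forever, and $\langle y_+,y_-\rangle=\frac12+o(1)$ at all times after Step 1.

### B.5 Step 5: The Probes Collapse

Write $y_\pm=\gamma b\pm\sqrt{1-\gamma^2}\,b^\perp$, with $b,b^\perp$ orthonormal and $\gamma>0$. By (8) and Step 4, $\gamma\ge0.7$ at all times, and $\gamma=c+o(1)$ after Step 1.

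Let $u$ be a probe, put $z=\langle u,b\rangle$, and use the time $K''\mu Mt$. In these units the vectors other than $y_\pm$ contribute $O(1/\mu)$ to the velocity of $u$. Since $K''\ge K'$, the speed of $b$ is also $O(1/\mu)$. Thus

$$z'=2\gamma(0.9-\gamma z)(1-z^2)+2(1-\gamma^2)\langle u,b^\perp\rangle^2z+O(1/\mu).$$

Initially $|z|\le C\delta_0$, and $z'\ge1/C$ on $[-C\delta_0,0.8]$. So $z$ reaches $0.8$ in bounded time and stays at least that large. After Step 1 we have $0.9-\gamma z\ge0.03$. Hence $1-z=O(1/\mu)$ after a further time $O(\log\mu)$.

All of this happens before $t=1$. From then on every probe is within $o(1)$ of $b$, which proves Lemma 1. ∎

## Appendix C: Omitted Proof for the Realization

We prove Lemma 2.

### C.1 The Target

Choose unit vectors $\xi_1,\dots,\xi_N$ in dimension $O(\log d)$ with pairwise inner products at most $1/12$. Independent random vectors have this property with positive probability.

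For $\sigma\in[0,0.1]$, take a plane parallelogram $OXVY$ near the origin with

$$|OX|^2=|VY|^2=0.4,\qquad |XV|^2=|YO|^2=0.1,\qquad |OV|^2=0.7+\sigma .$$

Then $|XY|^2=0.3-\sigma$. Assign the points

$$\begin{aligned}x&:(0,X,0), & y_\pm&:(\pm\sqrt{0.3},Y,0),\\ o_j&:(0,O,\sqrt{0.6}\,\xi_j), & v_{j\pm}&:(\pm\sqrt{0.3},V,\sqrt{0.6}\,\xi_j).\end{aligned}$$

Their squared distances $D_{ij}$ equal $0.6-\sigma$ on bars, $1$ on pins and $1+\sigma$ on links. On background pairs they are at least $1.1$.

Multiply these points by $\sqrt\beta$ and append a coordinate equal to $d$. This defines locations $p_i\in\mathbb R^{k_1}$ with $k_1=O(\log d)$. Add $d-k_1-3-3N$ probes, each with location $0$ and a small positive mass $M_0$.

Put $k_0=k_1+3$. The rows of $A^*$ are the anchors $R_0e_s$ for $s\le k_1$, and the rows

$$a_i^*=(p_i,\ r_iu_i^*),\qquad r_i=r\sqrt{M_i}.$$

After the parameters of Lemma 1, we choose $e^\beta,\ 1/M_0,\ 1/r,\ R_0,\ 1/\zeta_1$ in this order, each a sufficiently large power of $d$. We drop terms of size $e^{-\Omega(d)}$, which are absorbed in $\zeta_1$.

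Define $\sigma$, $\kappa_0$ and $\alpha$ by

$$e^{\beta\sigma/2}=\frac{\sqrt K-\sqrt\omega}{1-\sqrt\omega},\qquad \kappa_0=\frac{e^{-\beta(1+\sigma)/2}}{2(1-\sqrt\omega)},\qquad \alpha^2=\sqrt\omega\,\kappa_0 .$$

For large $\beta$ we have $\sigma\le0.1$. Let $\bar\kappa_{ij}$ be the value of $\kappa'_{ij}(\langle p_i,p_j\rangle)$ at $r=0$. By (1), it equals $\alpha^2+\frac12e^{-\beta D_{ij}/2}$ for two non-probes, and $\alpha(1+\alpha)$ for a probe and a non-probe. The weights $(\bar\kappa_{ij}/\kappa_0)^2$ are therefore:

- $1$ on links and $K$ on pins;
- $K'=e^{0.4\beta}d^{\pm O(1)}$ on bars;
- $K''=e^{0.5\beta}d^{\pm O(1)}$ between probes and non-probes;
- within $e^{-0.05\beta}d^{O(1)}$ of $\omega$ on background pairs.

The exponents $O(1)$ do not depend on $\beta$. Take $\beta$ large and then $M_0$ small. Then $K''\ge K'\ge K_0$, and the velocities given by these weights and masses differ from those in (3) by at most $\zeta/2$.

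### C.2 The Initialization

Let $b_s$ be the unit vectors along the trained anchor rows, and let $\Gamma$ be their Gram matrix. Let $\Pi$ project onto the orthogonal complement of their span, which has dimension $\ell=k-k_1$. For the other rows, put

$$q_i=\Pi a_i,\qquad u_i=q_i/|q_i|,\qquad \varepsilon_i=(\langle a_i,b_s\rangle)_s-p_i .$$

An $N\times\ell$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt\ell-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). We combine this with the usual concentration of Gaussian norms and inner products. Given the anchors, the $u_i$ are initially independent and uniform, and $N\ge1.2\ell$.

For $k\ge C\log d$, the following therefore hold at time zero with probability at least $1-e^{-k/C}$:

$$\Gamma\succeq\tfrac12I,\qquad |q_i|\ge R_i/2,\qquad |\langle u_i,u_j\rangle|\le\delta_0/2\ \ (i\ne j),\qquad \sum_jo_jo_j^\top\succeq2c_0I .$$

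The rest of the proof is deterministic.

### C.3 The Anchors Fix the Locations

In this subsection $B$ may depend on every parameter except $R_0$ and $\zeta_1$. Put

$$\Lambda=\alpha^4R_0^2,\qquad \Lambda_i=\alpha^2\big(\alpha+e^{-R_i^2/2}\big)^2R_0^2 .$$

Then $\Lambda_i\ge\Lambda$ for all $i$, and $\Lambda_i\le2\Lambda$ for non-probes.

While $\Gamma\succeq\frac12I$, an anchor is at distance at least $R_0/2$ from every other row and from its negative. The $\sinh$ terms that involve an anchor are then exponentially small. With $i,j$ ranging over non-anchors, (2) becomes

$$\begin{aligned}\dot b_s&=-\Lambda P_{b_s}\sum_{s'}\Gamma_{ss'}b_{s'}+O\big(B\max_i|\varepsilon_i|+\zeta_1\big),\\ \dot a_i&=-P_{a_i}\Big(\Lambda_i\sum_s\varepsilon_{is}b_s+\sum_{j\ne i}G_{ij}a_j\Big)+O(\zeta_1).\end{aligned}$$

*The anchors become orthonormal.* The least eigenvalue $\lambda$ of $\Gamma$ satisfies $\dot\lambda\ge2\Lambda\lambda(1-\lambda)-B$, because $(\Gamma^2)_{ss}\ge1$. So $\lambda\ge\frac12$ at all times, and $1-\lambda\le e^{-\Lambda t}+B/\Lambda$. Since $|\Gamma_{ss'}|\le1-\lambda$ for $s\ne s'$, we get $|\dot b_s|\le B$ once $t\ge\log\Lambda/\Lambda$.

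The large term in $\dot b_s$ lies in the span of the anchors. Hence, at all times,

$$\|\dot\Pi\|\le B\big(\max_i|\varepsilon_i|+\zeta_1\big).$$

*The remaining components do not vanish.* We have

$$\dot q_i=(\lambda_i+O(B))\,q_i-\sum_{j\ne i}G_{ij}q_j+\dot\Pi a_i+O(\zeta_1),\qquad \lambda_i=\frac{\Lambda_i\langle\varepsilon_i,\varepsilon_i+p_i\rangle}{R_i^2},\tag{12}$$

where the coefficient of $q_i$ is a scalar. Note that $\lambda_i\ge-\Lambda_i|p_i|^2/(4R_i^2)\ge-\Lambda$.

After a time $\log B/\Lambda$ we have $1-\lambda\le r_i^2/(4R_i^2)$, and until then $|q_i|\ge1/B$. From that time on, $|q_i|\le r_i/2$ implies

$$|\varepsilon_i+p_i|^2\ge\lambda(R_i^2-|q_i|^2)\ge|p_i|^2+r_i^2/2 .$$

This gives $\lambda_i\ge\Lambda r_i^2/(4R_i^2)$. So $|q_i|\ge1/B$ at all times. The first term of (12) does not affect the direction $u_i$, and therefore $|\dot u_i|\le B$.

*The locations converge.* Once $|\dot b_s|\le B$, we have $\dot\varepsilon_i=-\Lambda_i\Gamma_i\varepsilon_i+O(B)$, where $\Gamma_i$ is the Gram matrix of the vectors $P_{a_i}b_s$. It satisfies

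$$\Gamma_i\succeq(|q_i|^2/R_i^2)\,\Gamma\succeq I/B .$$

Hence $|\varepsilon_i|\le B/\Lambda$ for all $t\ge t_0=B\log\Lambda/\Lambda$. Each $u_i$ has moved by at most $Bt_0$ by then. For $R_0$ large, the configuration at time $t_0$ is thus spread.

*The reduced equation.* For $t\ge t_0$,

$$|q_i|=r_i+O(B/\Lambda),\qquad z_{ij}=\langle p_i,p_j\rangle+r_ir_j\langle u_i,u_j\rangle+O(B/\Lambda).\tag{13}$$

Taylor expansion of (1) gives

$$G_{ij}=\bar\kappa_{ij}^2\,r_ir_j\big(\langle u_i,u_j\rangle-\langle u_i^*,u_j^*\rangle\big)+O(B_0r^4+B/\Lambda),$$

where $B_0$ is polynomial and independent of $r$. Substitute this in (12), and identify the ranges of $\Pi(t)$ by parallel transport. The result is

$$\dot u_i=r^2P_{u_i}\sum_{j\ne i}\bar\kappa_{ij}^2M_j\big(\langle u_i^*,u_j^*\rangle-\langle u_i,u_j\rangle\big)u_j+O(B_0r^4+B/\Lambda+B\zeta_1).$$

Rescale time by $t_1=(r\kappa_0)^{-2}$. The choices of $r$, $R_0$ and $\zeta_1$ make the rescaled error at most $\zeta/2$. So we have a $\zeta$-flow of (3).

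Probes have $p_i=0$ and $R_i=r_i$, so (13) gives the last assertion of Lemma 2. ∎

## Appendix D: Omitted Proofs for Finite Samples

**Proof of Lemma 3.** Here $B$ is polynomial and independent of $n$, $m$ and $\eta$. Let $X$ be the second moment of the target. By Bernstein's inequality, $\|X_n-X\|_F\le Bn^{-1/4}$ with probability at least $1-e^{-d}$. We condition on this event.

Let $\hat X(A)$ be the second moment of the generated batch. Then

$$\nabla\tilde g_t=D\hat X(A)^*\big[\hat X(A)-X_n\big].$$

Only the $m$ diagonal terms of the double sum over the batch have dependent factors. So the conditional mean of $\nabla\tilde g_t+\mathbf e_t$ is $\nabla g+O(B(m^{-1}+n^{-1/4}))$.

We also have $\|\nabla\tilde g_t\|_F\le B(1+\frac1m\sum_l|z_l|^2)^2$. The stochastic gradient therefore has $L^p$ norm at most $Bp^2$ for every $p\ge2$.

Consider a block of $O(1/\eta)$ consecutive steps. The centered tangential parts of these steps are martingale differences. By the Burkholder and Doob inequalities, their largest partial sum has $L^p$ norm at most $Bp^3\sqrt\eta$.

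Take $p=\eta^{-1/24}$, and apply Markov's inequality with a union bound over the first $\exp(\eta^{-1/25})$ steps. With probability at least $1-e^{-d}$, every such partial sum is at most $B\eta^{3/8}$, and every stochastic gradient is at most $B\eta^{-1/12}$. The second-order errors of $\operatorname{Proj}$ then total at most $B\eta^{5/6}$ per block.

Define

$$\tilde A(t)=A^{(\lfloor t/\eta\rfloor)},\qquad E(t)=\tilde A(t)-\tilde A(0)+\int_0^t\operatorname{grad}g(\tilde A).$$

We have shown that $E$ oscillates by at most $\zeta_0=B(m^{-1}+n^{-1/4}+\eta^{3/8})$ on each unit interval. Let $\bar E$ interpolate $E$ linearly between integer times.

The curve $\tilde A-E+\bar E$ is Lipschitz, starts at $A^{(0)}$, and stays within $2\zeta_0$ of $\tilde A$. Its velocity is $-\operatorname{grad}g(\tilde A)+O(\zeta_0)$. The field $\operatorname{grad}g$ is $B$-Lipschitz, because $\phi$ is 1-Lipschitz and 1-smooth. Rescaling the rows of the curve therefore gives a $B\zeta_0$-flow within $B\zeta_0$ of $\tilde A$.

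We continue this curve beyond the time horizon by the exact flow. For $C$ large, $B\zeta_0\le\zeta_2$. ∎

**Proof of Theorem 3.** Take the instance of Lemma 2, and apply Lemma 3 with

$$\zeta_2=\min\big(\zeta_1,\ 10^{-3}\min_iR_i\big).$$

The event in Theorem 2 depends only on the initialization and covers every $\zeta_1$-flow. It therefore covers the flow given by Lemma 3. Passing from that flow to the iterates changes each normalized inner product by at most $0.002$, and $0.36-0.002>\frac13$.

The total failure probability is at most $e^{-k/C}+2e^{-d}$, which has the stated form after enlarging $C$. The Frobenius bound follows from $R_i\ge d^{-C}$. ∎
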